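\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Telling a Common Time Trend from Persistent Proportional Noise:
Exact Tests by Folding Concurrent Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree rings, station temperatures and other concurrent time series often appear
to share a slow trend, but persistent noise produces the same appearance. With
one series, a trend of unknown shape cannot be told from noise of unknown
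spectrum. We show that two series suffice when the noise is Gaussian and
proportional (separable), the covariance structure behind MAF [Maximum
Autocorrelation Factors]. We construct a test for a common trend whose level is
guaranteed in finite samples for every nonsingular cross-covariance and every
temporal dependence with stationary increments, including long memory, cycles
and unit roots. The test folds the record in time and asks whether its even and
odd halves load on the series in the same way. No valid test based on centered
data can uniformly detect straight lines, so we measure a trend by its distance
from them. For Sobolev trends, a number of series between two and a small
multiple of their length, and red noise ranging from white noise to a random
walk, the suitably tuned test attains, up to constants, the minimax detection
boundary of an oracle that knows the noise distribution. In a high-dimensional
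white noise setting a variant attains the oracle's constant as well, provided
that neither half of the trend is negligible.
\end{abstract}

\section{Introduction and Preliminaries}

Suppose that $p$ time series are recorded at the same times $t=1,\dots,n$, and
that a linear combination of them shows a smooth pattern. Before the pattern is
interpreted, one must ask whether noise alone could have produced it. In climate
work the answer depends heavily on the persistence allowed to the noise. Trends
can lose their significance under long memory \citep{CL}, and persistent random
series can compete with real temperature proxies \citep{MW}. Panels of unrelated
random walks even display convincing principal components \citep{OW}.

Trend tests usually deal with this by restricting the dependence and letting $n$
grow, as in \citet{KV} and \citet{RT}. Finite-sample control over all stationary
Gaussian errors has been studied for a single regression with known regressors
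by \citet{PP18,PP19}, who show that many standard tests for polynomial trends
have size one at every critical value. For a data matrix with separable
covariance, \citet{VCH} and \citet{TY} estimate and remove a Toeplitz temporal
covariance. Their results are asymptotic in both dimensions and restrict both
the spectrum and the cross-covariance. \citet{Hoff} shows that, with an
unrestricted cross-covariance, no invariant test has power against all forms of
dependence between rows. We know of no earlier test for a trend of unknown shape
that has a guaranteed level, and proved power, when the spectrum and the
cross-covariance are both unrestricted.

\subsection{MAF and proportional noise}

Maximum Autocorrelation Factors \citep{SG} are the linear combinations of the
series with the largest lag-one autocorrelation. \citet{HRS} prove an ``oracle
property'' for them. If the lagged covariance of the noise is proportional to
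its covariance, and the signal is more autocorrelated than the noise, then the
leading population MAF maximizes the signal-to-noise ratio (SNR) without
knowledge of the signal. To decide whether a signal is present at all, they
resample residuals under a null hypothesis of serially independent Gaussian
noise, and suggest resampling blocks when the residuals are dependent.

This paper shows that proportionality, imposed at all lags on Gaussian noise,
yields a second oracle property. The trend can be detected without knowledge of
the noise, and the level of the test needs no limit on its persistence.

\subsection{An Illustration}

Consider a 150-year record that contains a ``hockey stick'', flat at first and
then rising. Fold the record at its midpoint, and form the sums and differences
of the years that meet. The trend appears in the sums as a V and in the
differences as a slope. Both patterns enter the $p$ series with the same
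coefficients.

Slow noise also produces patterns in the sums and in the differences. But a
stationary Gaussian series has the same law backwards as forwards, and so its
sums and differences are exactly independent. The two patterns then enter the
series with unrelated coefficients. We test whether the coefficients agree. A
straight line escapes, because its sums are constant wherever we fold. We shall
prove that every smooth trend that escapes is close to a straight line.

\subsection{Summary of results}

Section~\ref{sec:model} states the model and shows that three restrictions are
unavoidable for tests based on centered data. There must be at least two series,
the trend must not be linear, and the noise cannot be an arbitrary vector
process. Section~\ref{sec:method} defines the fold test.

Section~\ref{sec:stat} contains the main results. Theorem~\ref{thm:level} shows
that, after a standardization computed from the data, each series can be
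reversed in time separately without changing the joint null distribution. This
holds for every proportional Gaussian noise with stationary increments, and it
gives exact tests, by which we mean tests whose size is at most the nominal
level in finite samples. Theorem~\ref{thm:power} gives the power for
$2\le p\le n/C$ and any spectrum between those of white noise and a random walk.
For red noise and Sobolev trends, Theorem~\ref{thm:minimax} shows that the
tuned test needs a trend only a constant factor farther from the straight lines
than a test that knows the noise. Theorem~\ref{thm:sharp} removes this factor
in a high-dimensional white noise setting, for trends with two non-negligible
halves. Proposition~\ref{prop:extract} estimates the two halves of the trend.
Limitations are collected in Section~\ref{sec:disc}.

Several ingredients are classical. The splitting of a symmetric Toeplitz matrix
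into even and odd blocks \citep{CB} is used in radar under the name persymmetry
\citep{Nitz}. Exact tests from rotation invariance appear in \citet{LGK} and
\citet{PO}, sign flips are used to select factors by \citet{HSD}, and
\citet{Bh} reverses blocks of time to test reversibility itself. Asymptotic
tests of separability are given by \citet{MY}. Our lower bounds use the second
moment method \citep{IS,LLM,OMH}. The new steps are the exact removal of the
unknown cross-covariance, the rigidity statement of Lemma~\ref{lem:rigid}, and
the proof that the resulting test has the oracle's rate.

\section{The signal-plus-noise model}\label{sec:model}

\subsection{Preliminaries}

Throughout, $n\ge32$ and $N=\lfloor n/8\rfloor$. Norms are Euclidean or operator
norms, $\|\cdot\|_F$ is the Frobenius norm, and $\Delta x(t)=x(t+1)-x(t)$. On an
interval of integers, $\cP_m$ is the space of polynomials of degree at most $m$,
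$\Pi_m$ is the orthogonal projection onto it, and
\[
 d_m(f)=\|f-\Pi_mf\| .
\]
Thus $d_1(f)$ is the distance from $f$ to the straight lines. A \emph{contrast}
is a vector whose entries sum to zero.

\subsection{The model}

We observe the $n\times p$ matrix
\begin{equation}\label{eq:model}
 Z=\one\mu'+fb'+X\Sigma^{1/2},\qquad b'\Sigma^{-1}b=1 .
\end{equation}
The levels $\mu\in\R^p$, the trend $f\in\R^n$, the coefficients $b\in\R^p$ and
the positive definite matrix $\Sigma$ are unknown. The columns of $X$ are
independent copies of a centered Gaussian series $x$ with stationary increments,
that is, $\E(x(t)-x(t'))^2$ depends only on $|t-t'|$. The law of $x$ is
otherwise arbitrary and unknown. We call $X\Sigma^{1/2}$ \emph{proportional
noise}. When $x$ is stationary, its autocovariance matrix at every lag is a
multiple of $\Sigma$. The normalization of $b$ makes the optimal combination
$Z\Sigma^{-1}b$ equal to a constant, plus $f$, plus a copy of $x$.

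The null hypothesis $H_0$ is that $f$ is constant. Since $\mu$ is arbitrary, all
tests in this paper are functions of the centered columns of $Z$, possibly
randomized. A test is \emph{valid} at level $\alpha$ if under $H_0$ it rejects
with probability at most $\alpha$ for every proportional noise.

Let $T$ be the covariance matrix of $x-\Pi_0x$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$. Power will be expressed through
\[
 \tau_m=(\lambda_1^2+\dots+\lambda_m^2)^{1/2}.
\]

\subsection{What cannot be detected}

\begin{prop}\label{prop:imp}
Fix $K>0$ and a proportional noise for which $T$ is nonsingular on contrasts.
For a valid test of level $\alpha$, the infimum of the power over all $b$ and
the following trends is at most $\alpha$.
\begin{enumerate}
\item[(a)] Straight lines with $d_0(f)\ge K$, for any $p$.
\item[(b)] Sinusoids of period $n$ with $d_1(f)\ge K$, if $p=1$.
\item[(c)] The same sinusoids for any $p$, if the test has level $\alpha$ under
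all Gaussian vector noise with stationary increments.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\eta(t)=\xi_1\cos\omega t+\xi_2\sin\omega t$, with independent standard
normal $\xi_1,\xi_2$. This process is stationary. Adding independent copies of
$v\eta$ to the columns of $X$ gives another proportional noise, so the rejection
probability, averaged over the added term, is at most $\alpha$. For (b), take
$\omega=2\pi/n$. The added term is one of the listed trends with probability
tending to one as $v\to\infty$. For (c), add $v\eta b'$ to $Z$ instead.

For (a), replace $v$ by $v/\omega$ and let $\omega\to0$. After centering, the
added process tends to the random line $v\xi_2t$. The laws of the centered data
are Gaussian with a nonsingular limit, so they converge in total variation and
the bound $\alpha$ persists. The added matrix now has the form $fb'$ with $f$
linear. Let $v\to\infty$.
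\end{proof}

\section{The folding methodology}\label{sec:method}

\subsection{Even and odd halves}

A \emph{fold} is an integer $k$ with $|k-n-1|\le n/2$. Its window $I_k$ is the
set of $t$ such that $t$ and $k-t$ both lie in $\{1,\dots,n\}$, and has length
$\ell\ge n/2$. For $z\in\R^n$ with mean $\bar z$ on $I_k$, the even and odd
\emph{halves} are
\[
 z_+(t)=\frac{z(t)+z(k-t)}2-\bar z,\qquad z_-(t)=\frac{z(t)-z(k-t)}2,
 \qquad t\in I_k .
\]
Matrices are folded column by column.

\begin{lem}\label{lem:indep}
For every fold, $X_+$ and $X_-$ are independent.
\end{lem}

\begin{proof}
Write $\gamma(|t-t'|)=\E(x(t)-x(t'))^2$. For contrasts $a$ and $\tilde a$, the
covariance of $a'x$ and $\tilde a'x$ is
$-\frac12\sum_{t,t'}a_t\tilde a_{t'}\gamma(|t-t'|)$. If $a$ is even and
$\tilde a$ is odd on $I_k$, the substitution $(t,t')\to(k-t,k-t')$ changes the
sign of this sum. It therefore vanishes, and $X$ is Gaussian.
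\end{proof}

A trend may be even or odd about any one point. The next lemma says that a
smooth trend cannot be nearly even or nearly odd about most points unless it is
nearly linear. Its constant depends neither on $n$ nor on the trend.

\begin{lem}\label{lem:rigid}
There is an absolute constant $c_0>0$ such that, for every $f\in\cP_N$, at least
$n/40$ folds satisfy $\min(\|f_+\|,\|f_-\|)\ge c_0\,d_1(f)$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Calculation of the test}

Let $p\ge2$ and choose a degree $2\le m\le N$. As in MAF, each half is
summarized by a smooth and a rough cross-product matrix,
\begin{equation}\label{eq:AB}
 A_\pm=Z_\pm'\Pi_mZ_\pm,\qquad
 B_\pm=c_\pm(\Delta Z_\pm)'(I-\Pi_{N-1})(\Delta Z_\pm).
\end{equation}
The known constants $c_\pm$ are chosen so that $\E B_\pm=I$ for standard white
noise. A trend in $\cP_N$ does not affect $B_\pm$.

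\begin{algorithm}[ht]
\caption{Calculate the $p$-value $P_k$ of fold $k$.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $A_\pm$ and $B_\pm$. If $B_+$ or $B_-$ is singular, return $1$
for all $p$-values.
\STATE Draw a uniformly distributed orthogonal matrix $O$ and put
$V=B_+^{-1/2}O$. Compute the Cholesky factorization $V'B_-V=LL'$.
\STATE Put $\tilde Z_+=Z_+V$, $\tilde Z_-=Z_-V(L')^{-1}$ and
$H_\pm=\tilde Z_\pm'\Pi_m\tilde Z_\pm$.
\STATE For $\zeta\in\{-1,1\}^p$ put
$U(\zeta)=\sum_{i\ne j}\zeta_i\zeta_jH_{+,ij}H_{-,ij}$. Let $P^{\rm rev}$ be the
fraction of $\zeta$ with $U(\zeta)\ge U(\one)$.
\STATE From the even half, find $W$ with $W'B_+W=I$ and $W'A_+W$ diagonal and
nonincreasing. Let $W_2$ be its first two columns, and
$M=(W_2'B_-W_2)^{-1}W_2'A_-W_2$.
\STATE Let $\nu_1\ge\nu_2$ be the eigenvalues of $M$. If they are equal, put
$P^{\rm arc}=1$. Otherwise put $\varrho=(M_{11}-M_{22})/(\nu_1-\nu_2)$ and
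$P^{\rm arc}=\frac2\pi\arcsin\sqrt{\min(1,|1-\varrho|)}$.
\STATE Return $P_k=2\min(P^{\rm rev},P^{\rm arc})$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} computes two $p$-values. For the first, call
$\tilde Z=\tilde Z_++\tilde Z_-$ the \emph{standardized record}. Changing the
sign of a column of $\tilde Z_-$ reverses that column of $\tilde Z$ in time.
Thus $P^{\rm rev}$ compares the record with surrogates in which some series run
backwards. It is never below $2^{1-p}$, so a second $p$-value is needed for
small $p$. The value $P^{\rm arc}$ is small when the two leading factors of the
even half are found again in the odd half.

The \emph{fold test} of level $\alpha$ rejects $H_0$ if $P_k\le\alpha/100$ for at
least one percent of the folds. This rule for combining dependent $p$-values is
due to \citet{Ru}.

\section{Statistical properties}\label{sec:stat}

\subsection{Exact level}

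\begin{thm}\label{thm:level}
Let $p\ge2$. Under $H_0$, for every proportional noise and every fold:
\begin{enumerate}
\item[(a)] Either the algorithm stops at Step 1 almost surely, or $\tilde Z_-$
is almost surely defined, is independent of $(Z_+,O)$, and has the same law as
$\tilde Z_-\diag(\zeta)$ for every $\zeta\in\{-1,1\}^p$. In the latter case,
reversing any set of columns of $\tilde Z$ preserves its law.
\item[(b)] Each of $P^{\rm rev}$, $P^{\rm arc}$ and $P_k$ is at most $\alpha$
with probability at most $\alpha$, for all $\alpha\in(0,1)$.
\end{enumerate}
Consequently the fold test is valid.
\end{thm}

\begin{proof}
The determinants of $B_\pm$ are polynomials in Gaussian variables, so each
vanishes with probability zero or one. Suppose that neither vanishes.

(a) For an odd half $Y$, let $B(Y)$ be its rough matrix \eqref{eq:AB}, let $L_Y$
be the Cholesky factor of $B(Y)$, and put $\cG(Y)=Y(L_Y')^{-1}$. Then
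$\tilde Z_-=\cG(Z_-V)$. Let $R_0$ be upper triangular with positive diagonal and
let $D=\diag(\zeta)$. The Cholesky factors of $B(YR_0)$ and $B(YD)$ are
$R_0'L_Y$ and $DL_YD$. Hence
\begin{equation}\label{eq:equiv}
 \cG(YR_0)=\cG(Y),\qquad \cG(YD)=\cG(Y)D .
\end{equation}
Condition on $(Z_+,O)$. This fixes $V$ and, by Lemma~\ref{lem:indep}, leaves the
law of $X_-$ unchanged. Factor $\Sigma^{1/2}V=QR_0$ with $Q$ orthogonal. Then
$\tilde Z_-=\cG(X_-QR_0)=\cG(X_-Q)$. The columns of $X_-$ are independent,
identically distributed and centered Gaussian, so $X_-Q$ has the law of $X_-$.
The conditional law of $\tilde Z_-$ is therefore that of $\cG(X_-)$. It does not
depend on $(Z_+,O)$, and it is invariant under $D$ by \eqref{eq:equiv}.

(b) By (a), $P^{\rm rev}$ is the $p$-value of a randomization test over a finite
group that preserves the null law. For $P^{\rm arc}$, condition on $Z_+$ and
write $Z_-W_2=\Xi\,Q_\psi C$. Here $C$ is a fixed invertible $2\times2$ matrix
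and $\Xi$ has two independent columns distributed as $x_-$. The rotation
$Q_\psi$, through an independent uniform angle, may be inserted without changing
the law. Now condition on $\Xi$ too. Then $M=C^{-1}Q_\psi'M_0Q_\psi C$ for a
fixed $M_0$. If $\nu_1>\nu_2$, it follows that
\[
 \varrho=\tfrac12\tr(Q_\psi'F_1Q_\psi F_2),\qquad
 F_1=\frac{2M_0-(\nu_1+\nu_2)I}{\nu_1-\nu_2},\qquad F_2=C\diag(1,-1)C^{-1}.
\]
Each $F_i$ has eigenvalues $\pm1$, so
\[
 F_i=\begin{pmatrix}x_i&y_i+z_i\\y_i-z_i&-x_i\end{pmatrix},\qquad
 x_i^2+y_i^2=1+z_i^2\ge1,
\]
and $\frac12\tr(F_1F_2)=x_1x_2+y_1y_2-z_1z_2$. Conjugation by $Q_\psi$ turns
$(x_1,y_1)$ through $2\psi$ and fixes $z_1$. Thus $\varrho$ is a constant plus a
multiple, at least one, of the cosine of a uniform angle. For $\epsilon<1$, the
event $|1-\varrho|\le\epsilon$ confines that cosine to an interval of length at
most $2\epsilon$. Its density is even and convex on $(-1,1)$, so the most
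probable such interval is $[1-2\epsilon,1]$. This interval has probability
$\frac2\pi\arcsin\sqrt\epsilon$, which proves the claim for $P^{\rm arc}$.

The union bound gives the claim for $P_k$. The expected fraction of folds with
$P_k\le\alpha/100$ is then at most $\alpha/100$, and Markov's inequality shows
that the fold test is valid.
\end{proof}

The proof does not need $B_\pm$ to estimate $\Sigma$ well. The error in $V$ is a
rotation, which the noise absorbs, times a triangular matrix, which the Cholesky
step removes. Part (a) gives an exact $p$-value for any statistic of the
standardized record, such as the empirical SNR of its leading MAF.

\medskip\noindent{\it Remark:} With $V=I$ in Step 2, $P^{\rm rev}$ remains valid
for proportional noise, by the same proof. It is then also valid when the noise
series are independent and each is time-reversible up to an additive constant,
even if their laws differ and are not Gaussian. Indeed $(Z_+,Z_-D)$ then has the
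law of $(Z_+,Z_-)$, and \eqref{eq:equiv} applies. The power results below
concern Algorithm~\ref{alg} as stated.

\subsection{Power}

We say that $x$ has spectral density $g$ if
$a'Ta=\frac1{2\pi}\int_{-\pi}^{\pi}|\sum_ta_te^{it\omega}|^2g(\omega)\,d\omega$
for all contrasts $a$. For power, and only for power, we assume that
\begin{equation}\label{eq:reg}
 \sigma^2\le g(\omega)\le\frac{\kappa\sigma^2}{\sin^2(\omega/2)}
 \qquad\text{for some }\sigma>0 .
\end{equation}
The two bounds are the spectra of white noise and of a random walk. No
smoothness of $g$ is required.

\begin{thm}\label{thm:power}
For $\alpha,\beta\in(0,1)$ and $\kappa\ge1$ there is a constant $C$ with the
following property. Suppose that \eqref{eq:reg} holds, $2\le p\le n/C$,
$2\le m\le N$ and $f\in\cP_N$. If
\begin{equation}\label{eq:sep}
 d_1(f)^2\ge C\big(\sqrt p\,\tau_m+d_m(f)^2\big),
\end{equation}
then the fold test of level $\alpha$ and degree $m$ rejects with probability at
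least $1-\beta$, for all $\mu$, $b$ and $\Sigma$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Comparison with an oracle that knows the noise}

Call the noise \emph{red}, with constant $\kappa$, if
\[
 g_0\le g\le\kappa g_0,\qquad
 g_0(\omega)=\int_{[0,1]}\frac{\nu(dr)}{(1-r)^2+4r\sin^2(\omega/2)},
\]
for a finite nonzero measure $\nu$. Thus $g_0$ is a mixture of first-order
autoregressive spectra. Examples are white noise, a random walk, every
stationary invertible ARMA process, and fractional noise with
$g\asymp|\omega|^{-2d}$, $0<d<1$, for which $\nu(dr)\propto(1-r)^{1-2d}dr$. On
$(0,\pi]$ the function $g_0$ is nonincreasing and $\sin^2(\omega/2)g_0$ is
nondecreasing. Hence \eqref{eq:reg} holds with $\sigma^2=g_0(\pi)$.

For an integer $s\ge1$, let $\mathcal F=\{f\in\R^n:\|\Delta^sf\|\le R\}$ be a
Sobolev class of trends.

\begin{thm}\label{thm:minimax}
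For $\alpha,\beta\in(0,1)$, $\kappa\ge1$ and $s$ there are constants $c,C>0$ with
the following property. Let the noise be red with constant $\kappa$, and let
$2\le p\le n/C$ and $R\le\sigma/C$. Let $m$ be the largest integer below $n$ with
$\sqrt p\,\tau_m\le R^2(n/m)^{2s}$, and suppose that it exists and is at least
$2s$. Put $\theta^*=\sqrt p\,\tau_m$.
\begin{enumerate}
\item[(a)] The fold test of degree $m$ is valid at level $\alpha$, and has power
at least $1-\beta$ for all $b$ and all $f\in\mathcal F$ with
$d_1(f)^2\ge C\theta^*$.
\item[(b)] Consider any test that has level $\alpha$ under this one noise
distribution, and that may depend on $g$ and $\Sigma$. Its power is at most
$\alpha+\beta$ for some $b$ and some $f\in\mathcal F$ with $d_1(f)^2=c\theta^*$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For example, $R^2=n^{1-2s}$ admits every $f(t)=F(t/n)$ with
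$\int_0^1(F^{(s)})^2\le1$. If $g\asymp|\omega|^{-2d}$ and $\sqrt p\,n^{2d-1}$ is
small, Lemma~\ref{lem:red} below gives $\lambda_j\asymp(n/j)^{2d}$, and the
smallest detectable mean square is
\[
 \frac{\theta^*}n\asymp
 \begin{cases}
 (\sqrt p\,n^{2d-1})^{4s/(4s+1-4d)},&0\le d<1/4,\\
 \sqrt p\,n^{2d-1},&d>1/4 .
 \end{cases}
\]
With $d=0$ and $p=2$ this is the classical rate $n^{-4s/(4s+1)}$ for known white
noise \citep{IS}. A second series thus takes us from the impossibility in
Proposition~\ref{prop:imp}(b) to the oracle rate.

\subsection{A sharp threshold for many series}

\begin{thm}\label{thm:sharp}
Let $x$ be standard white noise. Let $p\to\infty$, $p/n\to0$ and
$m/p\to\gamma\in(0,\infty)$, with $m$ even. Use the central fold $k=n+1$. Fix
$h>0$ and $0<\eta\le1/2$, and consider all $b$ and all $f\in\cP_m$ with
\[
 d_0(f)^2=h\sqrt{mp},\qquad \min(\|f_+\|^2,\|f_-\|^2)\ge\eta\,d_0(f)^2 .
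\]
If $h>1$, the reversal $p$-value of the statistic $\|\Pi_m\tilde Z\|$, which is
valid for every proportional noise, tends to zero in probability uniformly over
these alternatives. If $h<1$, no test has size tending to zero and power tending
to one uniformly over them, even if the noise distribution is known.
\end{thm}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Extracting the two halves}

The same standardization estimates the shape of each half of the trend.

\begin{prop}\label{prop:extract}
Consider a sequence of models and folds that satisfy \eqref{eq:reg} with fixed
$\kappa$, with $p\ge2$, $p/n\to0$, $f\in\cP_N$ and $2\le m\le N$. Suppose that
$\|\Pi_mf_\pm\|^2/(\sqrt p\sum_{j\le m}\lambda_j)\to\infty$ for both signs. Then
the leading left and right singular vectors of
$\Pi_m\tilde Z_+\tilde Z_-'\Pi_m$ have absolute correlations with $\Pi_mf_+$ and
$\Pi_mf_-$ that tend to one in probability.
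\end{prop}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For a random walk, or fractional noise with $d>1/2$, we have
$\sum_{j\le m}\lambda_j\asymp\tau_m$. This condition is then on the same scale
as the detection boundary.

\section{Discussion}\label{sec:disc}

For concurrent series with proportional Gaussian noise, the choice between
``trend'' and ``persistent noise'' can be made without a model for the
persistence. No block length, long-run variance or memory parameter enters the
level of the test. In the setting of Theorem~\ref{thm:minimax}, this protection
costs the straight lines, which no valid test can keep, and otherwise only a
constant factor.

The results have limits. A rejection is evidence against the absence of a trend
\emph{and} proportional Gaussian noise, taken together. A persistent random
component confined to one direction counts as a trend, and
Proposition~\ref{prop:imp}(c) shows that some such convention is needed. The
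power results concern one trend and fewer series than time steps. The optimal
degree $m$ depends on the trend class and on the noise, although the level does
not. The constants, including the factor $100$ paid for combining folds, are not
optimized, and we have not studied the test numerically. A single fold fixed in
advance avoids that factor. Finally, Proposition~\ref{prop:extract} does not
estimate the relative size of the two halves. Confidence sets for the whole
trend under arbitrary persistence remain open.

\newpage
\section*{Supplemental section}
\appendix

\section{Polynomial approximation and red noise}

\begin{lem}\label{lem:jackson}
If $f\in\R^n$ and $2s\le m<n$, then $d_m(f)\le(n/m)^s\|\Delta^sf\|$.
\end{lem}

\begin{proof}
On $\R^\ell$ consider the symmetric operator with quadratic form
$\sum_tt(\ell-t)(\Delta z(t))^2$. It sends $z$ to $q(t-1)-q(t)$, where
$q(t)=t(\ell-t)\Delta z(t)$, and so sends $t^j$ to $j(j+1)t^j$ plus lower terms.
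Its eigenvectors are therefore the discrete orthogonal polynomials, with
eigenvalues $j(j+1)$. As $t(\ell-t)\le\ell^2/4$, we get
$d_j(z)\le\ell\|\Delta z\|/(2j+2)$. Subtracting an element of $\cP_j$ from $z$
improves this to $d_j(z)\le\ell\,d_{j-1}(\Delta z)/(2j+2)$. Apply this for
$j=m,\dots,m-s+1$, where $2j+2\ge m$ and $\ell\le n$.
\end{proof}

For $1\le j<n$ let $e_j(t)=\sqrt{2/n}\cos(\pi j(t-\frac12)/n)$. These vectors
form an orthonormal basis of the contrasts, and
$\Delta'\Delta e_j=4\sin^2(\pi j/2n)e_j$.

\begin{lem}\label{lem:red}
For red noise put $g_j=g_0(\pi j/n)$ and $\Gamma=\sum_jg_je_je_j'$. Then
$c_1\Gamma\preceq T\preceq\kappa\Gamma$ for an absolute constant $c_1>0$. In
particular $c_1g_j\le\lambda_j\le\kappa g_j$.
\end{lem}

\begin{proof}
By integration over $\nu$, it suffices to treat $g=g_0$ with $\nu$ the unit mass
at $r$. Let $q(z)=(1-r)^2\|z\|^2+r\|\Delta z\|^2$ and let $a$ be a contrast. By
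Parseval's identity and the Cauchy--Schwarz inequality, $a'Ta$ is the supremum
of $(a'z)^2/q(z)$ over finitely supported $z$ on $\mathbb Z$. By
diagonalization, $a'\Gamma a$ is the same supremum over contrasts $z\in\R^n$.

Restricting $z$ to $\{1,\dots,n\}$ and centering it preserves $a'z$ and does not
increase $q$. This gives the upper bound. Conversely, extend a contrast $z$ by
reflection at both ends, and multiply it by a cutoff that falls linearly from
$1$ to $0$ over $n$ steps on each side. The extension has squared norm at most
$3\|z\|^2$. Its differences have squared norm at most a constant times
$\|\Delta z\|^2+\|z\|^2/n^2$, and $\|z\|\le n\|\Delta z\|/2$ for contrasts. So
$q$ grows by at most an absolute factor.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Fix $\delta>0$ and call a fold \emph{lopsided} if
$\min(\|f_+\|,\|f_-\|)<\delta$. Suppose that fewer than $n/40$ folds are not
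lopsided. We show that $d_1(f)\le C_0\delta$ for an absolute $C_0$, which proves
the lemma with $c_0=1/(2C_0)$.

\medskip\noindent\textbf{Part I: From reflections to translations.}
At a lopsided fold, $f(k-t)$ equals $\pm f(t)$ plus a constant on $I_k$, with an
error of norm at most $2\delta$. Let $h$ be an integer with $n/20\le h<n/2$.
There are $h+1$ pairs of folds $(k,k+h)$ with $n+1-h\le k\le n+1$, and no fold
belongs to more than two. Hence some pair consists of lopsided folds. For
$1\le t\le n-h$ we have $t\in I_k$ and $k-t\in I_{k+h}$. Composing the two
reflections shows that $f(t+h)$ equals $\pm f(t)$ plus a constant on this whole
range, with error at most $4\delta$. Using this twice removes the sign.

Put $\nabla_hf(t)=f(t+2h)-f(t)$ for $1\le t\le n-2h$, and let $\mu_h$ be its
mean. We have shown that $\|\nabla_hf-\mu_h\|\le8\delta$ for $n/20\le h<n/2$.
For $h<n/20$, take $j=\lceil n/20\rceil$ and use
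\[
 \nabla_hf(t)=
 \begin{cases}
 \nabla_{h+j}f(t)-\nabla_jf(t+2h),&t\le n-2h-2j,\\
 \nabla_{h+j}f(t-2j)-\nabla_jf(t-2j),&t>2j .
 \end{cases}
\]
The two ranges cover all $t$. On each of them $\nabla_hf$ is within $16\delta$
of the same constant $\mu_{h+j}-\mu_j$. Therefore
\begin{equation}\label{eq:trans}
 \|\nabla_hf-\mu_h\|\le32\delta\qquad(0\le h<n/2).
\end{equation}

\noindent\textbf{Part II: Removing the slope.}
This step is a finite form of the doubling argument of \citet{Hy}. Let
$J=\lfloor n/4\rfloor$. Subtract a linear function from $f$ so that $\mu_J=0$.
This changes neither \eqref{eq:trans} nor $d_1(f)$. If $h+h'\le J$, the identity
$\nabla_{h+h'}f(t)=\nabla_hf(t)+\nabla_{h'}f(t+2h)$ holds at $n/2$ or more
points. Hence
\[
 |\mu_{h+h'}-\mu_h-\mu_{h'}|\le\epsilon:=96\delta/\sqrt{n/2}.
\]
Let $\bar\mu=\max_{h\le J}|\mu_h|$. Since $|\mu_h+\mu_{J-h}|\le\epsilon$, some
$h\le J/2$ has $|\mu_h|\ge\bar\mu-\epsilon$. Then
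$\bar\mu\ge|\mu_{2h}|\ge2\bar\mu-3\epsilon$, so $\bar\mu\le3\epsilon$. With
\eqref{eq:trans}, this bounds $\|\nabla_hf\|$ by an absolute multiple of
$\delta$ for $h\le J$. Every $h<n/2$ is a sum of at most three such steps, so
$\|\nabla_hf\|\le C_1\delta$ for all $h<n/2$, with $C_1$ absolute.

\medskip\noindent\textbf{Part III: Conclusion.}
Write $f(t)=a_0+a_1(-1)^t+z(t)$, where $z$ has mean zero on the even and on the
odd integers. Then
\[
 \lfloor n/2\rfloor\,\|z\|^2\le\sum_{t<t',\ t'-t\text{ even}}(f(t')-f(t))^2
 =\sum_{1\le h<n/2}\|\nabla_hf\|^2\le\lfloor n/2\rfloor\,C_1^2\delta^2 .
\]
The operator $(\Delta/2)^{N+1}$ is a contraction, annihilates $f-a_0$, and sends
$(-1)^t$ to $\pm(-1)^t$. Hence $|a_1|\sqrt{n-N-1}\le\|z\|$, and
$d_1(f)\le|a_1|\sqrt n+\|z\|\le3C_1\delta$.
\end{proof}

The next lemma gives the power at one fold.

\begin{lem}\label{lem:one}
Consider a sequence of models and folds that satisfy \eqref{eq:reg} with fixed
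$\kappa$, with $p\ge2$, $p/n\to0$, $f\in\cP_N$ and $2\le m\le N$. Put
$\phi_\pm=\Pi_mf_\pm$ and $\theta_\pm=\|\phi_\pm\|^2$. If
$\min(\theta_+,\theta_-)\ge K\sqrt p\,\tau_m$ with $K\to\infty$, then $P_k\to0$
in probability.
\end{lem}

\begin{proof}
By passing to subsequences, we may assume that $p$ is constant or that
$p\to\infty$. Replace $Z$ by $ZC$, with $C$ invertible. The matrix $V$ is
uniform on the solutions of $V'B_+V=I$, so the law of $\tilde Z_\pm$ is
unchanged. Also $C^{-1}W$ is an admissible choice in Step 5 and gives the same
$M$, and the argument below covers every admissible choice. We may therefore
take $\Sigma=I$ and $b=u$, where $u$ is uniform on the unit sphere and
independent of $(X,O)$. We repeatedly use the fact that a nonnegative random
variable is $O_P$ of any of its conditional expectations.

\medskip\noindent\textbf{Part I: The rough and smooth matrices.}
Since $f\in\cP_N$, the matrix $B_\pm$ is a multiple of
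$(\Psi_\pm'\Delta X)'(\Psi_\pm'\Delta X)$. Here $X$ is restricted to the window,
and the columns of $\Psi_\pm$ form an orthonormal basis of the odd, respectively
even, vectors in $\R^{\ell-1}$ orthogonal to $\cP_{N-1}$. There are at least
$(\ell-2)/2-(N+1)/2\ge n/8$ columns.

Let $\Lambda_\pm$ be the covariance of $\Psi_\pm'\Delta x$. By \eqref{eq:reg},
$\|\Lambda_\pm\|\le4\kappa\sigma^2$ and
$\Lambda_\pm\succeq\sigma^2\Psi_\pm'\Delta\Delta'\Psi_\pm$. The eigenvalues of
$\Delta\Delta'$ are $4\sin^2(\pi j/2\ell)\ge4j^2/n^2$, $1\le j<\ell$, so
$\tr\Lambda_\pm\ge\sigma^2n/384$. The $p$-values do not depend on $c_\pm$, so we
may take $c_\pm=1/\tr\Lambda_\pm$. Then $B_\pm$ is a weighted average of
matrices $\xi\xi'$, with independent $\xi\sim N(0,I_p)$ and weights $O(1/n)$. A
second moment calculation, and Bernstein's inequality on a $1/4$-net of the
sphere, give respectively
\begin{equation}\label{eq:B}
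 \|B_\pm-I\|_F=O_P(p/\sqrt n),\qquad \|B_\pm-I\|=O_P(\sqrt{p/n})=o_P(1).
\end{equation}

Next, $\Pi_mZ_\pm=\phi_\pm u'+Y_\pm$, where $Y_\pm=\Pi_mX_\pm$ has independent
$N(0,\Omega_\pm)$ columns. The matrix $\Omega_\pm$ is a compression of $T$ to a
space of dimension at most $m$. By interlacing, $\|\Omega_\pm\|_F\le\tau_m$, and
so $t_\pm:=\tr\Omega_\pm\le\sqrt m\,\tau_m$. We have
$\E\|Y_\pm'\phi_\pm\|^2\le p\tau_m\theta_\pm$ and
$\E\|Y_\pm'Y_\pm-t_\pm I\|_F^2=p(p+1)\|\Omega_\pm\|_F^2$. With \eqref{eq:B} and
$m\le n$, this gives
\begin{equation}\label{eq:Y}
 \frac{\|Y_\pm'\phi_\pm\|^2}{\theta_\pm^2}=O_P\Big(\frac{\sqrt p}K\Big),\qquad
 \frac{\|Y_\pm'Y_\pm-t_\pm B_\pm\|_F^2}{\theta_\pm^2}=O_P\Big(\frac p{K^2}\Big).
\end{equation}

\noindent\textbf{Part II: Constant $p$.}
By \eqref{eq:Y}, $(A_\pm-t_\pm B_\pm)/\theta_\pm=uu'+o_P(1)$, and by
\eqref{eq:B}, $W'W=I+o_P(1)$. The matrix $W'(A_+-t_+B_+)W/\theta_+$ is diagonal
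and nonincreasing, and it is within $o_P(1)$ of $(W'u)(W'u)'$, where
$\|W'u\|\to1$. Both matrices therefore tend to $\diag(1,0,\dots,0)$. Hence
$(M-t_-I)/\theta_-\to\diag(1,0)$. The statistic $\varrho$ is unchanged by this
shift and scaling, so $\varrho\to1$ and $P^{\rm arc}\to0$ in probability.

\medskip\noindent\textbf{Part III: The observed statistic as $p\to\infty$.}
Put $G_+=V'$ and $G_-=L^{-1}V'$, so that $\tilde Z_\pm=Z_\pm G_\pm'$ and
$G_\pm B_\pm G_\pm'=I$. By \eqref{eq:B}, all singular values of $G_\pm$ and $L$
tend to one. Omitting the subscript $\pm$, define
\[
 a=Gu,\qquad y=GY'\phi/\theta,\qquad S=aa'+ay'+ya',
\]
and let $E$ be the off-diagonal part of $GY'YG'/\theta$. Off the diagonal,
$H/\theta=S+E$. Since $GBG'$ is diagonal, \eqref{eq:Y} gives
\begin{equation}\label{eq:yE}
 \|y\|^2=O_P(\sqrt p/K),\qquad \|E\|_F^2=O_P(p/K^2).
\end{equation}
We use two symmetries.
\begin{enumerate}
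\item[(i)] The vector $u$ is uniform and independent of $(G_\pm,Y_\pm)$. So for a
matrix $F$ that depends only on $(X,O)$, we have
$\|Fa_\pm\|=O_P(\|F\|_F/\sqrt p)$.
\item[(ii)] By Theorem~\ref{thm:level}(a), applied to the noise alone, $Y_-G_-'$
is independent of $(a_+,Y_+G_+')$. Because $O$ is uniform, the law of the latter
pair is invariant under signed permutations of the $p$ coordinates. In
particular, we may apply a uniform signed permutation to $(a_+,y_+,E_+)$ while
holding $(y_-,E_-)$ fixed.
\end{enumerate}
With $\langle\cdot,\cdot\rangle$ the Frobenius inner product,
\begin{equation}\label{eq:U}
 \frac{U(\one)}{\theta_+\theta_-}
 =\langle S_++E_+,E_-\rangle+\langle E_+,S_-\rangle+\langle S_+,S_-\rangle
 -\sum_iS_{+,ii}S_{-,ii}.
\end{equation}
Averaging squares over the signed permutations in (ii), and using \eqref{eq:yE},
we get
\begin{align*}
 \langle S_++E_+,E_-\rangle&=O_P(\|S_++E_+\|_F\|E_-\|_F/p)=o_P(1),\\
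 y_+'y_-&=O_P(\|y_+\|\|y_-\|/\sqrt p)=o_P(1),\\
 \|E_+y_-\|&=O_P(\|E_+\|_F\|y_-\|/\sqrt p)=o_P(p^{1/4}).
\end{align*}
By (i), each of $\|E_+a_-\|$, $a_-'E_+y_-$, $a_+'y_-$ and $a_-'y_+$ is then
$o_P(1)$. So the second term of \eqref{eq:U}, which is
$a_-'E_+a_-+2a_-'E_+y_-$, is $o_P(1)$. The third term is
\[
 (a_+'a_-)^2+2(a_+'a_-)(a_+'y_-+a_-'y_++y_+'y_-)+2(a_+'y_-)(a_-'y_+)
 =(a_+'a_-)^2+o_P(1).
\]
On the event $\|G_\pm\|\le2$, the $2j$-th moment of $a_i$ over $u$ is
$O(p^{-j})$ for fixed $j$. Hence $\sum_iS_{ii}^2=O_P((1+\|y\|^2)/p)$, and the
fourth term is $o_P(1)$. Finally,
\[
 a_+'a_-=u'VL^{-1}V'u=p^{-1}\tr(L^{-1}V'V)+O_P(p^{-1/2}).
\]
Here $\|V'V-I\|=o_P(1)$. The diagonal entries of the triangular matrix $L$ are
its eigenvalues and are positive, so they lie between its extreme singular
values and tend to one uniformly. Thus $a_+'a_-\to1$, and
$U(\one)/(\theta_+\theta_-)\to1$ in probability.

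\medskip\noindent\textbf{Part IV: The reversal distribution as $p\to\infty$.}
For uniform $\zeta$, the variable $U(\zeta)$ has mean zero and variance
$v^2=2\sum_{i\ne j}H_{+,ij}^2H_{-,ij}^2$. On the event $\|G_\pm\|\le2$, the
fourth moment over $u$ of $S_{ij}+E_{ij}$ is $O(h_{ij}^2)$, where
\[
 h_{ij}=p^{-2}+(y_i^2+y_j^2)/p+E_{ij}^2 .
\]
By \eqref{eq:yE}, $\sum_{i\ne j}h_{ij}=o_P(p)$. The Cauchy--Schwarz inequality
over $u$, followed by averaging over the permutations in (ii), gives
\[
 \frac{v^2}{\theta_+^2\theta_-^2}=O_P\Big(\sum_{i\ne j}h_{+,ij}h_{-,ij}\Big)
 =O_P\Big(\frac1{p^2}\sum_{i\ne j}h_{+,ij}\sum_{i\ne j}h_{-,ij}\Big)=o_P(1).
\]
When $U(\one)>0$, Chebyshev's inequality gives $P^{\rm rev}\le v^2/U(\one)^2$.
By Part III, $P^{\rm rev}\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
There is $K_0=K_0(\alpha,\beta,\kappa)\ge1$ such that
$\Pr(P_k>\alpha/100)\le\beta/2$ whenever $2\le p\le n/K_0$ and
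$\theta_\pm\ge K_0\sqrt p\,\tau_m$. Otherwise the counterexamples for
$K_0=1,2,\dots$ would contradict Lemma~\ref{lem:one}.

Taking a half is a contraction that maps $\cP_m$ into $\cP_m$, so
$\|f_\pm-\Pi_mf_\pm\|\le d_m(f)$. At each of the $n/40$ or more folds given by
Lemma~\ref{lem:rigid}, we therefore have $\theta_\pm\ge c_0^2d_1(f)^2-d_m(f)^2$.
By \eqref{eq:sep} this is at least $K_0\sqrt p\,\tau_m$ if
$C=K_0\max(1,c_0^{-2})$. By Markov's inequality, with probability at least
$1-\beta$, at least half of these folds have $P_k\le\alpha/100$. There are at
most $n+1$ folds and $n/80\ge(n+1)/100$, so the test then rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Part I: Upper bound.}
For large $C$ we have $R^2(n/N)^{2s}\le16^{2s}R^2<\sigma^2\le\tau_N$, so $m<N$.
By Lemma~\ref{lem:jackson} and the maximality of $m$,
\[
 d_m(f)^2\le R^2(n/m)^{2s}\le4^s\sqrt p\,\tau_{m+1}\le4^s\sqrt2\,\theta^* .
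\]
Put $\bar f=\Pi_Nf$. Then $d_m(\bar f)\le d_m(f)$ and
$d_1(\bar f)^2\ge d_1(f)^2-d_m(f)^2$. For large $C$, Theorem~\ref{thm:power}
gives power at least $1-\beta/2$ at $\bar f$. On contrasts
$T\succeq\sigma^2I$, and $\|f-\bar f\|\le16^sR$ by Lemma~\ref{lem:jackson}. The
laws of the centered data under $f$ and $\bar f$ are therefore within
$16^sR/(2\sigma)\le\beta/2$ in total variation. Together with
Theorem~\ref{thm:level}, this proves (a).

\medskip\noindent\textbf{Part II: Lower bound.}
Since $\Sigma$ is known, take $\Sigma=I$. By Lemma~\ref{lem:red}, the centered
noise is the sum of noise with temporal covariance $c_1\Gamma$ and an
independent Gaussian term. A test could add that term itself, so it suffices to
treat $T=c_1\Gamma$. Let $\mathcal J$ be the set of positive even $j\le m$ and
$\tau^2=\sum_{j\in\mathcal J}g_j^2$. The $g_j$ are nonincreasing and
$g_1\le4g_2$, so $\tau_m^2\le\kappa^2\sum_{j\le m}g_j^2\le18\kappa^2\tau^2$.

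Put $\theta=c\theta^*$. Draw $b=u$ uniformly from the unit sphere, and draw
\[
 f=\frac{\sqrt\theta}{\tau}\sum_{j\in\mathcal J}\xi_jg_je_j
\]
with independent uniform signs $\xi_j$. These cosines are contrasts and are even
about the midpoint, so $d_1(f)^2=\|f\|^2=\theta$. Extending them with period
$2n$ shows that $\|\Delta^sf\|^2\le2(\pi m/n)^{2s}\theta$. This is at most $R^2$
for small $c$, so $f\in\mathcal F$.

Let $\chi^2$ be the chi-squared divergence of this mixture from the null law,
and let $(\tilde u,\tilde\xi)$ be an independent copy of $(u,\xi)$. Then
\begin{align}
 1+\chi^2&=\E\exp\Big(u'\tilde u\,\frac{\theta}{c_1\tau^2}
   \sum_{j\in\mathcal J}\xi_j\tilde\xi_jg_j\Big)\nonumber\\
 &\le\E\exp\Big(\frac{(u'\tilde u)^2\theta^2}{2c_1^2\tau^2}\Big)
 \le\Big(1-\frac{\theta^2}{c_1^2p\tau^2}\Big)^{-1/2}.\label{eq:chi}
\end{align}
We used $\cosh z\le e^{z^2/2}$, and the fact that the even moments of
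$\sqrt p\,u'\tilde u$ are at most those of a standard normal variable. Since
$\theta^2/(p\tau^2)\le18\kappa^2c^2$, a small $c$ gives $\chi^2\le\beta^2$. The
average power is then at most $\alpha+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the following result of \citet{BN}. Let $Y$ be an $m\times p$ standard
Gaussian matrix with $m/p\to\gamma$, and let $F$ be independent of $Y$, of
bounded rank, with $\|F\|^2/p\to z$. Then $\|F+Y\|^2/p$ tends in probability to
$(1+\sqrt\gamma)^2$ if $z\le\sqrt\gamma$, and to $(1+z)(\gamma+z)/z$ otherwise.
This limit is continuous in $z$ and strictly increasing for $z\ge\sqrt\gamma$.

Let $h>1$, take any sequence of alternatives, and use the reductions and notation
of Lemma~\ref{lem:one}. Passing to subsequences, assume that $\theta_\pm/p$
converge. Let $D=\diag(\zeta)$ be either the identity or uniformly random. In
the basis of orthonormal polynomials of degrees $1,\dots,m$,
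\[
 \Pi_m(\tilde Z_++\tilde Z_-D)=
 \begin{pmatrix}\phi_+a_+'\\ \phi_-a_-'D\end{pmatrix}+
 \begin{pmatrix}Y_+G_+'\\ Y_-G_-'D\end{pmatrix}.
\]
For white noise the $Y_\pm$ are standard Gaussian in this basis. They are
independent of $B_\pm$, because $\Delta\cP_m\subset\cP_{N-1}$. Replacing $G_\pm$
by their orthogonal polar factors changes the second matrix by $o_P(\sqrt p)$ in
norm. It also makes that matrix standard Gaussian and independent of the first.

The first matrix has rank at most two, and $\|a_\pm\|\to1$. If $D=I$, then
$a_+'a_-\to1$, so its squared norm divided by $p$ tends to
$\lim(\theta_++\theta_-)/p=h\sqrt\gamma$. If $D$ is random, $a_+'Da_-$ has
conditional second moment $\sum_ia_{+,i}^2a_{-,i}^2=O_P(1/p)$. The limit is then
$\lim\max(\theta_+,\theta_-)/p\le(1-\eta)h\sqrt\gamma$. Since $h>1$, the observed
statistic strictly exceeds the randomly reversed one with probability tending to
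one. So the expected $p$-value tends to zero. Its validity follows from
Theorem~\ref{thm:level}(a).

Let $h<1$. Take $u$ uniform, and give $f$ independent coefficients
$\pm(h\sqrt{mp}/m)^{1/2}$ in the same basis. Then $\|f_+\|=\|f_-\|$, because $m$
is even. The calculation \eqref{eq:chi} gives $1+\chi^2\le(1-h^2)^{-1/2}$. By
the Cauchy--Schwarz inequality, a test whose size tends to zero has average
power tending to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Use the reductions and notation of Lemma~\ref{lem:one}. Statements (i) and (ii)
there hold for constant $p$ as well. So does $a_+'a_-\to1$, since then $L\to I$.
Put $F_\pm=Y_\pm G_\pm'$. As $t_\pm\le\sum_{j\le m}\lambda_j$, we have
$\|F_\pm\|_F^2=O_P(pt_\pm)=o_P(\sqrt p\,\theta_\pm)$. Now
\[
 \Pi_m\tilde Z_+\tilde Z_-'\Pi_m
 =(a_+'a_-)\phi_+\phi_-'+\phi_+(F_-a_+)'+(F_+a_-)\phi_-'+F_+F_-' .
\]
By (i), $\|F_\pm a_\mp\|^2=o_P(\theta_\pm)$. By (ii),
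$\|F_+F_-'\|_F=O_P(\|F_+\|_F\|F_-\|_F/\sqrt p)=o_P(\sqrt{\theta_+\theta_-})$.
The matrix therefore differs from the rank-one matrix $\phi_+\phi_-'$ by
$o_P(\|\phi_+\|\|\phi_-\|)$, and the claim about its leading singular vectors
follows.
\end{proof}

\end{document}
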